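# Attainable error bounds for adaptive estimation of linear functionals

Claude

*Autonomous unpublished manuscript*

One inequality is shown to decide which error bounds an estimator of a linear functional can satisfy simultaneously over a nested collection of convex parameter spaces. Each space may carry its own performance measures, and the data may be Gaussian or an i.i.d. sample. The inequality compares one centre with many alternatives. It is necessary, and it is sufficient, up to a constant in the error, once the sample size is multiplied by a factor of order $\log\log K$. Here $K$ counts the scales involved and is typically of order $\log n$. For i.i.d. data this factor cannot be improved. In contrast, any criterion based on moduli of continuity must lose a factor $\log K$. For symmetric spaces in Gaussian noise no extra observations are needed. Consequences for confidence intervals with adaptive centres are given.

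*Keywords:* adaptive estimation; confidence intervals; Kraft inequality; Lepski's method; modulus of continuity; probabilistic error

## 1. Introduction

Let $T$ be a linear functional on a real vector space and let $\mathcal F$ be a convex subset. Two models for estimating $Tf$, $f\in\mathcal F$, are considered. In the *Gaussian model* one observes

$$Y=Af+n^{-1/2}Z, \tag{1}$$

where $A$ is a linear map into a separable Hilbert space and $Z$ is white noise. We write $\|f\|$ for the norm of $Af$. In the *sampling model* one observes

$$X_1,\dots,X_n \ \text{ i.i.d. with density } p_f, \tag{2}$$

where $f\mapsto p_f$ is affine and the dominating measure is $\sigma$-finite. These models include white noise, linear inverse problems, density estimation, deconvolution and mixtures. In both, $n$ is called the sample size, and procedures may be randomized.

Over one convex space the problem is governed by a hardest pair of parameters (Donoho and Liu 1991; Donoho 1994). In model (1) such pairs are described by the modulus of continuity

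$$\omega(\epsilon,F,G)=\sup\{Tg-Tf:\ \|g-f\|\le\epsilon,\ f\in F,\ g\in G\}$$

with $F=G$, and the usual performance measures lead to the same rate.

Cai and Low (2005a) showed that over two spaces the performance measures can conflict. Optimal mean squared error on one space may exclude optimal probabilistic error on the other, and the estimator is then a poor centre for a confidence interval. Behind this finding lies a general question. Given any nested collection of convex spaces, each with its own targets for the distribution of the error, when does one estimator meet all the targets?

The answer cannot be given in terms of moduli of continuity. It is given in Section 2 by an inequality involving one centre and arbitrarily many alternatives. The necessity of this inequality is classical in spirit. The main result is its sufficiency, without symmetry or regularity assumptions, together with the exact worst-case order of the loss. Section 3 treats confidence intervals. The main proofs are in Section 4.

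## 2. Attainable error bounds

A *requirement* is a triple $(F,r,\alpha)$ with $F\subset\mathcal F$ nonempty and convex, $r>0$ and $0<\alpha\le1/16$. An estimator $\hat T$ *meets* it if

$$\sup_{f\in F}P_f(|\hat T-Tf|>r)\le\alpha .$$

A *specification* $\mathcal R$ is a nonempty set of requirements whose spaces are totally ordered by inclusion. There may be a continuum of spaces, and a space may occur with many pairs $(r,\alpha)$.

### 2.1. Earlier results on adaptation

Under mean squared error, Lepski (1990) found a logarithmic cost for adapting over Lipschitz classes; see also Efromovich and Low (1994) and Brown and Low (1996). Cai and Low (2005b) expressed the cost through the moduli $\omega(\epsilon,F,G)$, for finitely many nested convex spaces and, under further conditions, for a continuum. The lower bounds in this theory use two parameter points.

Under probabilistic error, Cai and Low (2006) showed that adaptation over a bounded number of convex spaces costs only a constant. Kotekal and Gao (2023) draw attention to the restriction to boundedly many spaces. For $K$ convex compact sets in Gaussian, Poisson and discrete models, Juditsky and Nemirovski (2018, 2021) showed that pairwise bounds can be attained simultaneously after multiplying the sample size by order $\log K$. Their sets need not be nested. These results do not determine, for a given collection, how much of that factor must be paid or on which spaces.

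### 2.2. The star inequality

For $f,c\in\mathcal F$ define the Neyman–Pearson function

$$\beta_n(f,c,\alpha)=\inf\{E_c\varphi:\ 0\le\varphi\le1,\ E_f\varphi\ge1-\alpha\},$$

where $\varphi$ is a test based on a sample of size $n$.

**Condition S($n$).** For every $c\in\mathcal F$,

$$\sum_i\beta_n(f_i,c,\alpha_i)\le1 \tag{3}$$

whenever $(F_i,r_i,\alpha_i)$ is a finite sequence in $\mathcal R$, $f_i\in F_i$, and the intervals $[Tf_i-r_i,Tf_i+r_i]$ are pairwise disjoint.

We call (3) the *star inequality*. It involves only simple hypotheses. In the Gaussian model, with $z_\alpha=\Phi^{-1}(1-\alpha)$, it reads

$$\sum_i\Phi\big(z_{\alpha_i}-\sqrt n\,\|f_i-c\|\big)\le1 .$$

For an integer $K\ge4$, say that $\mathcal R$ has *size at most $K$* if its radii lie in at most $K$ of the intervals $(2^{k-1},2^k]$, $k\in\mathbb Z$, and all its error probabilities are at least $2^{-K}$. Put

$$L=\lceil\log_2\log K\rceil .$$

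**Theorem 1.** *Consider either model and any specification $\mathcal R$.*

(i) *If an estimator based on a sample of size $n$ meets $\mathcal R$, then S($n$) holds.*

(ii) *If S($n$) holds and $\mathcal R$ has size at most $K$, then there is an estimator $T^*$, based on a sample of size $800Ln$, such that*

$$\sup_{f\in F}P_f(|T^*-Tf|>250\,r)\le\alpha^2\qquad\text{for all }(F,r,\alpha)\in\mathcal R .$$

If the radii and error probabilities lie between two powers of $n$, then $K=O(\log n)$ and $L=O(\log\log\log n)$, however many spaces there are. The constants have not been optimized, but the order of $L$ is exact.

**Theorem 2.** *For every $C\ge1$ there is a constant $B$ with the following property. For all $K\ge4$ and $n\ge B$ there are a sampling model and a specification of size at most $K$, with every $\alpha=1/16$, such that S($n$) holds, while any estimator meeting all the requirements $(F,Cr,\alpha)$ needs a sample of size at least $B^{-1}n\log\log K$.*

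Bounds on expected loss can be written as requirements, so Theorem 1 also covers mixtures of performance measures. Suppose each space $F$ of a nested collection carries a nondecreasing left-continuous loss $w_F$ with $0\le w_F\le2^K$. Suppose that, for a common $r_0>0$, $w_F(r_0)\le16$ and $w_F$ is constant on $[2^{K-1}r_0,\infty)$. Put $r_{F,j}=\sup\{x:w_F(x)\le2^j\}$. The triples $(F,r_{F,j},2^{-j})$ with $j\ge4$ and $r_{F,j}<\infty$ form a specification of size at most $K$.

**Corollary 1.** *Let $\mathcal R$ consist of these triples and of any further requirements on the same spaces. Let $L$ correspond to the size of $\mathcal R$. If an estimator based on a sample of size $n$ meets the further requirements and has $\sup_{f\in F}E_fw_F(|\hat T-Tf|)\le1$ for all $F$, then S($n$) holds. Conversely, under S($n$) the estimator of Theorem 1 also satisfies*

$$\sup_{f\in F}E_f\,w_F(|T^*-Tf|/250)\le17\qquad\text{for all }F .$$

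The first claim is Markov's inequality, and the second follows from $Ew\le16+\sum_{j\ge4}2^jP(w>2^j)$. If $T(\mathcal F)$ has finite length $\Delta$, estimators may be truncated to its closure. A mean squared error bound $R_F^2$ then corresponds to $w_F(x)=\min(x,\Delta)^2/R_F^2$.

### 2.3. Symmetric parameter spaces

In the Gaussian model with symmetric spaces, $F=-F$, only the centre $c=0$ matters, and both the factor $L$ and the size restriction disappear. For $k\in\mathbb Z$ let $G_k$ be the union of the spaces occurring in $\mathcal R$ with a radius at most $4^k$. Put

$$d_k=\sqrt n\,\inf\{\|g\|:g\in G_k,\ Tg=3\cdot4^k\},\qquad\inf\varnothing=\infty .$$

**Theorem 3.** *In the Gaussian model with symmetric spaces, S($n$) implies the Kraft-type inequalities*

$$\sum_{k:\,4^k\ge r}\Phi(-d_k)\le\alpha\qquad\text{for all }(F,r,\alpha)\in\mathcal R. \tag{4}$$

*If (4) holds, an estimator obtained by intersecting intervals around linear estimators meets every $(F,72r,\alpha)$ at the same sample size $n$.*

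This estimator is Lepski's rule in the interval form of Goldenshluger and Nemirovski (1997). Taking $\mathcal R$ to be all the requirements met by a given estimator shows that, up to a constant, these rules form a complete class.

**Corollary 2.** *In the Gaussian model, fix a nested collection of symmetric convex spaces. For every estimator $\hat T$ there is a Lepski rule $T^*$ such that*

$$\sup_{f\in F}P_f(|T^*-Tf|>72x)\le\sup_{f\in F}P_f(|\hat T-Tf|>x)$$

*for every $F$ in the collection and every $x>0$ for which the right side is at most $1/16$.*

*Remark.* Theorem 2 concerns the sampling model. Whether $L$ can be removed for asymmetric spaces in the Gaussian model is not settled here. The estimator of Theorem 1 comes from minimax and compactness arguments, and no claim is made about computing it.

### 2.4. Examples

**Example 1: a continuum of Lipschitz classes.** In white noise on $[-\frac12,\frac12]$ let $Tf=f(0)$ and

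$$F(\theta)=\{f:|f(x)-f(y)|\le|x-y|^\theta\},\qquad\theta_0\le\theta\le\theta_1,$$

where $0<\theta_0<\theta_1\le1$. Fix $\alpha$ and ask for the radii $r(\theta)=(a_n/n)^{\theta/(2\theta+1)}$, with $1\le a_n\le\sqrt n$.

The element of $F(\theta)$ of least norm with $g(0)=u$ is $(u-|x|^\theta)_+$. For $u\le\frac12$ its squared norm is of order $u^{2+1/\theta}$. Hence $d_k^2\asymp a_n$ when $r(\theta_1)\le4^k\le r(\theta_0)$, and the number of these $k$ is of order $\log n$. For larger $k$, convexity gives $d_k\gtrsim\sqrt{a_n}\,4^k/r(\theta_0)$.

Thus for large $n$, (4) fails if $a_n\le c\log\log n$ and holds if $a_n\ge C\log\log n$, for suitable positive constants $c$ and $C$. Free adaptation under probabilistic error therefore does not extend to the continuum. The price $\log\log n$ is the one familiar from adaptive testing (Spokoiny 1996; Armstrong 2015).

**Example 2: the moduli do not determine the answer.** In model (1) let $f=(u,v)\in\mathbb R^K\times\mathbb R^K$, $Af=(Du,v)$ with $D$ large, and $Tf=\sum_j2^jv_j$. Put

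$$F_k=\Big\{u\ge0,\ v\ge0,\ \sum_j u_j\le2,\ \sum_j v_j\le1,\ v_j=0\text{ for }j>k\Big\},\qquad F_k'=F_k\cap\{v\le u\}.$$

Given $(u,v)\in F_k$ and $(\tilde u,\tilde v)\in F_l$, replace both first components by $\max(v,\tilde v)$. This gives a pair in $F_k'\times F_l'$ with the same values of $T$ and no larger distance. Therefore

$$\omega(\epsilon,F_k,F_l)=\omega(\epsilon,F'_k,F'_l)\qquad\text{for all }\epsilon,k,l .$$

Fix $C\ge1$, and take $\delta=1/(4C)$, $r_k=\delta2^k$ and $\alpha=1/16$. If the radii $Cr_k$ are met over the $F_k$, then (3) with $c=0$ and $f_k=(0,e_k)$ gives $K\Phi(-\sqrt n)\le1$. So $n\ge\log K$ for large $K$.

Over the $F'_k$, the radii $r_k$ can be met with $n$ depending only on $\delta$. Let $\hat u_j$ and $\hat v_j$ be the unbiased coordinate estimates. With probability at least $15/16$, all $|\hat u_j-u_j|\le\delta/8$, and $|\hat v_j-v_j|\le\delta/4$ for the at most $16/\delta$ indices with $u_j>\delta/8$. Keep $\hat v_j$ if both $\hat u_j$ and $\hat v_j$ exceed $\delta/4$, and replace it by zero otherwise. On this event zero coordinates of $v$ are estimated by zero, and the others to within $\delta/2$. The plug-in estimate thus has error at most $\delta2^k$ on $F_k'$.

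Two collections with identical moduli can therefore need sample sizes whose ratio is at least of order $\log K$.

## 3. Nonparametric confidence intervals

Theorem 1 also determines when an adaptive estimator can serve as the centre of a short interval. Let $\mathcal R$ and $\mathcal L$ be specifications on the same nested collection, and suppose the error probabilities in $\mathcal L$ lie in $[\gamma,1/32]$. Say that a confidence interval *meets* $\mathcal L$ if it has coverage at least $1-\gamma$ on every space and

$$\sup_{f\in F}P_f(\text{length}>\ell)\le\alpha\qquad\text{for all }(F,\ell,\alpha)\in\mathcal L .$$

Suppose that some interval $CI^\circ$, based on a sample of size $n$ and with unrestricted centre, meets $\mathcal L$. Adaptive intervals of this kind are studied by Cai and Low (2004). Put

$$\mathcal R'=\mathcal R\cup\{(F,\ell,2\alpha):(F,\ell,\alpha)\in\mathcal L\},$$

and suppose $\mathcal R'$ has size at most $K$.

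**Corollary 3.** *If, at sample size $n$, an interval meeting $\mathcal L$ is centred at an estimator meeting $\mathcal R$, then $\mathcal R'$ satisfies S($n$). Conversely, if $\mathcal R'$ satisfies S($n$), the estimator $T^*$ of Theorem 1 for $\mathcal R'$ is the centre of an interval with coverage at least $1-\gamma$ and*

$$\sup_{f\in F}P_f(\text{length}>502\,\ell)\le3\alpha\qquad\text{for all }(F,\ell,\alpha)\in\mathcal L .$$

Thus a conflict between estimation and centring, such as the one found by Cai and Low (2005a), is always witnessed by a star, up to the factors in Theorem 1.

## 4. Proofs

*Proof of Theorem 1(i).* The events $\{|\hat T-Tf_i|\le r_i\}$ are disjoint. The $i$th has $P_{f_i}$-probability at least $1-\alpha_i$, and hence $P_c$-probability at least $\beta_n(f_i,c,\alpha_i)$. $\square$

This is the argument of the meta-converse in channel coding (Polyanskiy, Poor and Verdú 2010).

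For part (ii) we start from a list of $K$ estimates, one for each scale. Selecting from it directly would cost a factor $\log K$. The key step, Lemma 4, uses the star inequality to shrink a list to the cube root of its size at constant cost.

### 4.1. Preliminaries

Assume S($n$). In both models a sample can be split into independent subsamples; in model (1) this is done by randomization.

We use the compactness theorem for dominated models (Strasser 1985, Sections 42–43). It states that the randomized rules with values in a compact metric space are compact for the weakest topology making $E_f\psi(\hat T)$ continuous for all $f$ and all continuous $\psi$. There are two consequences.

First, for rules with values in $[-\infty,\infty]$, each constraint $P_f(|\hat T-Tf|\le250r)\ge1-\alpha^2$ is closed. So it suffices to prove the bounds of Theorem 1(ii) for $f$ in an arbitrary finite set $\mathcal F_0\subset\mathcal F$, which we now fix. Infinite values of the resulting estimator can be replaced by zero.

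Second, we have the following *minimax principle*. Suppose there are finitely many actions. For $j\le M$, let $\mathcal F_j\subset\mathcal F_0$ be nonempty, let $B_j$ be a set of actions, and let $\delta_j\ge0$. Write $Q_\nu$ for the law of the data under a prior $\nu$. Suppose that for every choice of priors $\nu_j$ on $\mathcal F_j$ some rule has $Q_{\nu_j}(B_j)\le\delta_j$ for all $j$. Then one rule has $P_f(B_j)\le\delta_j$ for all $j$ and all $f\in\mathcal F_j$. This follows by separation, since the attainable vectors $(P_f(B_j))$ form a compact convex set.

For $t\ge\log16$ and $r>0$ put

$$G_t(r)=\bigcup\{F:(F,r',\alpha)\in\mathcal R,\ r'\le r,\ \alpha\le e^{-t}\}.$$

This set is convex because the spaces are nested, and it increases with $r$. Since $\beta_n$ decreases in $\alpha$,

$$\sum_i\beta_n(f_i,c,e^{-t_i})\le1 \tag{5}$$

whenever $f_i\in G_{t_i}(r_i)$ and the intervals $[Tf_i\pm r_i]$ are disjoint.

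For $0<\lambda<1$ define

$$D_\lambda(f,c)=\tfrac12\lambda(1-\lambda)\|f-c\|^2\ \text{ in model (1)},\qquad D_\lambda(f,c)=-\log\int p_f^{1-\lambda}p_c^{\lambda}\ \text{ in model (2)}.$$

This is convex in $c$ and vanishes at $c=f$. At sample size $n$ we have $\int(dP_f)^{1-\lambda}(dP_c)^\lambda=e^{-nD_\lambda(f,c)}$. Splitting this integral with weights $\varphi$ and $1-\varphi$ and applying Hölder's inequality gives

$$e^{-nD_\lambda(f,c)}\le\beta_n(f,c,\alpha)^\lambda+\alpha^{1-\lambda}. \tag{6}$$

The next lemma is a form of the Hellinger process inequality (Jacod and Shiryaev 2003, Chapter IV). Regard a sample of size $m$ as revealed during the time interval $[0,m]$. In model (2), $X_i$ is revealed at time $i$. In model (1), an independent Brownian bridge turns the data into the path $Y_s=sAf+W_s$, where we may project onto the span of $A\mathcal F_0$.

**Lemma 1.** *Let $\nu$ and $\mu$ be priors on $\mathcal F_0$, with mixture densities $q_\nu$ and $q_\mu$. Let $f_s$ and $c_s$ be their respective posterior means at time $s$. For $0\le\kappa<\infty$,*

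$$E_{Q_\nu}\Big[(q_\mu/q_\nu)^\lambda\exp\int_0^m\min\{D_\lambda(f_s,c_s),\kappa\}\,ds\Big]\le1 .$$

*Where a posterior is undefined, the prior mean is used.*

*Proof.* In model (2), affinity shows that the predictive densities of $X_i$ are $p_{f_{i-1}}$ and $p_{c_{i-1}}$. Thus $q_\mu/q_\nu=\prod_i(p_{c_{i-1}}/p_{f_{i-1}})(X_i)$. Under $Q_\nu$, the $\lambda$th power of the $i$th factor has conditional mean $e^{-D_\lambda(f_{i-1},c_{i-1})}$, and the claim follows by successive conditioning.

In model (1), let $B_s=Y_s-\int_0^sAf_u\,du$ be the innovation Brownian motion under $Q_\nu$. By Girsanov's formula, $q_\mu/q_\nu=\exp(N_m-\frac12\langle N\rangle_m)$, where $N=\int\langle A(c_s-f_s),dB_s\rangle$. The expression in brackets is therefore at most $\exp(\lambda N_m-\frac12\lambda^2\langle N\rangle_m)$, which has mean one. $\square$

### 4.2. Tests and selection

This subsection adapts standard tools: tests between convex sets (Le Cam 1986; Goldenshluger, Juditsky and Nemirovski 2015) and tournaments (Birgé 2006). Throughout, $b$ is a positive integer and $t,t',t_i\ge\log16$.

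**Lemma 2.** *Let $\mathcal A\subset G_t(r)$ and $\mathcal B\subset G_{t'}(r)$ be convex, with $|Tf-Tg|\ge3kr$ for all $f\in\mathcal A$ and $g\in\mathcal B$. Assume either that $k=1$, or that $k\ge1$ is real and $t=t'$. Then some test based on a sample of size $bn$ has error at most $e^{-kbt/8}$ on $\mathcal A\cap\mathcal F_0$ and at most $e^{-kbt'/8}$ on $\mathcal B\cap\mathcal F_0$.*

*Proof.* We may assume that both intersections are nonempty and that $t\le t'$. Put $\lambda=t/(t+t')\le\frac12$ and $\tau=\lambda t'=(1-\lambda)t$, so that $\tau\ge t/2\ge\log4$.

For $f\in\mathcal A$ and $g\in\mathcal B$, the point $g'=f+(g-f)/k$ lies in $G_{t'}(r)$ and $|Tg'-Tf|\ge3r$. Apply (5) to $f$ and $g'$ with centre $g'$. As $\beta_n(g',g',e^{-t'})=1-e^{-t'}$, we get $\beta_n(f,g',e^{-t})\le e^{-t'}$. By (6),

$$e^{-nD_\lambda(f,g')}\le2e^{-\tau}\le e^{-\tau/2},$$

and convexity gives $nD_\lambda(f,g)\ge k\tau/2$.

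Let $\nu$ and $\mu$ be priors on the two intersections. Their posterior means stay in $\mathcal A$ and $\mathcal B$, so Lemma 1 gives $\int q_\nu^{1-\lambda}q_\mu^\lambda\le e^{-kb\tau/2}$. Choose $\mathcal B$ when $q_\mu>e^{-\eta}q_\nu$, where $\eta=kbt'/4$. The error under $Q_\nu$ is at most $e^{\lambda\eta-kb\tau/2}=e^{-kb\tau/4}\le e^{-kbt/8}$. The error under $Q_\mu$ is at most $e^{-(1-\lambda)\eta}\le e^{-kbt'/8}$. Apply the minimax principle. $\square$

Suppose a winner has been declared for each pair from a finite sequence of real numbers $x_i$. Let $\rho_i$ be the largest distance from $x_i$ to a point that beats it, or zero if there is none. The *tournament* selects a point $\hat x$ with smallest $\rho_i$. Considering the match between $\hat x$ and $x_i$ shows that

$$|\hat x-x_i|\le\rho_i\qquad\text{for every }i. \tag{7}$$

**Lemma 3.** (a) *For each $t$ and $r$ there is an estimator with finitely many values, based on a sample of size $56n$, such that $P_f(|\hat T-Tf|>4r)\le e^{-6t}$ for all $f\in G_t(r)\cap\mathcal F_0$.*

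(b) *Given pairs $(x_1,t_1),\dots,(x_m,t_m)$, one can select $\hat x\in\{x_i\}$ from a sample of size $bn$ so that*

$$P_f(|\hat x-Tf|>5ar)\le m\,e^{-bt_i/8}$$

*for all $i$, $r>0$, $a\ge2$ and $f\in G_{t_i}(r)\cap\mathcal F_0$ with $|x_i-Tf|\le ar$.*

*Proof.* (a) Take finitely many points $x_i=ir$ such that the intervals $[x_i\pm r/2]$ cover $T(\mathcal F_0)$. Let $\mathcal A_i=\{g\in G_t(r):|Tg-x_i|\le r/2\}$. If $|i-j|=l+1\ge4$, decide the match by Lemma 2 for $\mathcal A_i$ and $\mathcal A_j$, with $k=l/3$ and $b=56$. Decide the other matches arbitrarily. For $f\in\mathcal A_i\cap\mathcal F_0$,

$$P_f(\rho_i>3r)\le2\sum_{l\ge3}e^{-7lt/3}\le e^{-6t},$$

and (7) applies.

(b) If $\Delta=|x_i-x_j|>0$, decide the match by Lemma 2 with $k=1$, applied to

$$\{g\in G_{t_i}(\Delta/8):|Tg-x_i|\le\Delta/4\}\quad\text{and}\quad\{g\in G_{t_j}(\Delta/8):|Tg-x_j|\le\Delta/4\}.$$

When $\Delta\ge4ar$, the first set contains $f$. Hence $P_f(\rho_i\ge4ar)\le me^{-bt_i/8}$, and (7) applies. $\square$

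### 4.3. Shrinking a list

Call a positive number *dyadic* if it is an integer power of 2.

**Lemma 4.** *Let $t\ge\log16$ and $h\ge24Lt$, and let $X\subset\mathbb R$ satisfy $1\le|X|\le e^h$. From a sample of size $64n$ one can produce a set $X'$, with finitely many possible values, such that $|X'|\le e^{h/3}$ and*

$$P_f\big(\operatorname{dist}(Tf,X')>\max\{2r,\ \operatorname{dist}(Tf,X)+r/L\}\big)\le e^{-t}/8$$

*for every dyadic $r$ and every $f\in G_t(r)\cap\mathcal F_0$ with $\operatorname{dist}(Tf,X)\le5r$.*

*Proof. Step 1: reduction to few convex sets.* For each ordered pair $x\ne x'$ in $X$, with $d=|x-x'|$, form the *coarse cell* and interval

$$\mathcal C=\{g\in G_t(d/13):|Tg-x|\le5d/13\},\qquad I=[x\pm6d/13].$$

For each dyadic $\rho\in[d/13,Ld)$ and each integer $|k|\le5$, form also the *fine cell* and interval

$$\mathcal C=\{g\in G_t(\rho):|Tg-x-k\rho|\le\rho/2\},\qquad I=[x+k\rho\pm3\rho/2].$$

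Discard the cells that miss $\mathcal F_0$, and label the remaining pairs $(\mathcal C_j,I_j)$, $j\le M$. Then

$$M\le e^{2h}\big(12+11\log_2(13L)\big)\le e^{3h}.$$

Each cell is convex. Each $g\in\mathcal C_j$ lies in some $G_t(\rho)$ with $[Tg\pm\rho]\subset I_j$.

Fix $x_0\in X$, and let $\pi(y)$ be a point of $X$ nearest to $y$. We shall take $X'=U\cup\pi(U)\cup\{x_0\}$ for a random finite set $U$. Given $f$ and $r$ as in the lemma, put $x=\pi(Tf)$. There are three cases.

- All of $X$ is within $r/L$ of $x$. Then $x_0$ is close enough to $Tf$.
- Some $x'\in X$ has $r/L<|x-x'|\le13r$. Then $f$ lies in a fine cell with $\rho=r$, and every point of its interval is within $2r$ of $Tf$.
- Neither holds. Among the points of $X$ at distance more than $13r$ from $x$, let $x'$ be the nearest, at distance $d$. Then $f$ lies in the coarse cell of $(x,x')$. For $y$ in its interval, $|\pi(y)-x|\le2|y-x|<d$, which forces $|\pi(y)-x|\le r/L$.

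It is therefore enough to construct $U$ such that

$$|U|\le\lceil3t\rceil e^{h/4},\qquad P_f(U\cap I_j=\varnothing)\le2e^{-2t}\quad\text{for all }j\text{ and }f\in\mathcal C_j\cap\mathcal F_0. \tag{8}$$

Indeed $2e^{-2t}\le e^{-t}/8$, and $|X'|\le(6t+3)e^{h/4}\le e^{2t+h/4}\le e^{h/3}$. If $M=0$, take $U=\varnothing$.

*Step 2: a moving centre.* We choose $U$ among the right endpoints of the $I_j$. By the minimax principle, it suffices to prove the probability bound in (8) under $Q_{\nu_j}$, for arbitrary priors $\nu_j$ on $\mathcal C_j\cap\mathcal F_0$. Let $\mu=M^{-1}\sum_j\nu_j$. Let $f_{j,s}$ and $c_s$ be the posterior means under $\nu_j$ and $\mu$. By convexity, $f_{j,s}\in\mathcal C_j$ and $c_s\in\mathcal F$. The use of a uniform mixture to track each of its components follows Yang and Barron (1999).

Put $\lambda=2t/h\le\frac12$ and

$$J_s=\{j:\ nD_\lambda(f_{j,s},c_s)\le t/4\}.$$

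For $j\in J_s$, inequality (6) and $e^{t/4}\ge2$ give

$$\beta_n(f_{j,s},c_s,e^{-t})\ge\big(e^{-t/4}-e^{-t/2}\big)^{1/\lambda}\ge e^{-t/(2\lambda)}=e^{-h/4}.$$

By (5) with centre $c_s$, at most $e^{h/4}$ of the intervals $I_j$, $j\in J_s$, can be pairwise disjoint. Repeatedly take the smallest right endpoint and delete the intervals containing it. The intervals supplying these endpoints are disjoint. This gives a set $U_s$ of at most $e^{h/4}$ points that meets every $I_j$ with $j\in J_s$.

*Step 3: the true cell is usually near the centre.* Since $q_\mu/q_{\nu_j}\ge1/M$, Lemma 1 gives

$$E_{Q_{\nu_j}}\exp\int_0^{64n}\min\Big\{D_\lambda(f_{j,s},c_s),\frac t{4n}\Big\}\,ds\le M^\lambda\le e^{6t}.$$

If $j\notin J_s$ for at least half of $[0,64n]$, the integral is at least $8t$. This event therefore has $Q_{\nu_j}$-probability at most $e^{-2t}$.

Let $U$ be the union of the sets $U_s$ at $\lceil3t\rceil$ independent uniform times. Outside the event just described, $U$ misses $I_j$ with probability at most $2^{-3t}\le e^{-2t}$. This proves (8). $\square$

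### 4.4. Proofs of the main results

*Proof of Theorem 1(ii).* Round the radii of $\mathcal R$ up to dyadic numbers, of which there are at most $K$. Call $t$ a *level* if $t=2^m\log16\le K\log2$ for an integer $m\ge0$. We first build an estimate $x_t$ for each level. All levels use the same subsamples.

Fix $t$, and put $h_p=24\cdot2^pLt$ for $0\le p\le L$. Let $X_L$ consist of the estimates of Lemma 3(a) for the rounded radii, computed from one subsample of size $56n$. Start with $X_p=\{0\}$ for $p<L$.

Carry out $7L$ rounds, each with a fresh subsample of size $64n$. In each round apply Lemma 4, with $h=h_p$, to every current list $X_p$ with $p\ge1$, and add the output to $X_{p-1}$. Old entries are kept, so a failure in one round can be repaired later. The size hypothesis of the lemma always holds, because $|X_L|\le K\le e^{h_L}$ and, for $p<L$,

$$|X_p|\le1+7Le^{2h_p/3}\le e^{h_p}.$$

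Let $r$ be a rounded radius and let $f\in G_t(r)\cap\mathcal F_0$. Call $X_p$ *good* if $\operatorname{dist}(Tf,X_p)\le(5-p/L)r$. The list $X_L$ is good except with probability $e^{-6t}$, and a good list stays good.

While the least index of a good list is positive, each round lowers it with conditional probability at least $1-e^{-t}/8$. If $X_L$ is good and $X_0$ is not good at the end, at least $6L$ rounds have failed to lower it. The probability of this is at most

$$2^{7L}(e^{-t}/8)^{6L}\le e^{-6t}.$$

Apply Lemma 3(b) to $X_0$, with every $t_i=t$ and a fresh subsample of size $240Ln$. Call the result $x_t$. If $X_0$ is good, then $|x_t-Tf|\le25r$ except with probability $e^{24Lt-30Lt}\le e^{-6t}$.

Finally, apply Lemma 3(b) to the pairs $(x_t,t)$, with a fresh subsample of size $56Ln$, and call the result $T^*$. The number of levels is at most $\log_2K\le e^{Lt}$. So if $|x_t-Tf|\le25r$, then $|T^*-Tf|\le125r$ except with probability $e^{Lt-7Lt}\le e^{-6t}$.

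The total sample size is $(56+744L)n\le800Ln$. All lists take finitely many values, so the construction is measurable. We have shown that

$$P_f(|T^*-Tf|>125r)\le4e^{-6t}\le e^{-4t}.$$

Given $(F,r',\alpha)\in\mathcal R$, take the rounded radius $r<2r'$ and the level with $t\le\log(1/\alpha)<2t$. Then $F\subset G_t(r)$ and $e^{-4t}\le\alpha^2$. $\square$

*Proof of Theorem 2.* The model is a diluted version of lossy population recovery (Dvir, Rao, Wigderson and Yehudayoff 2012). Let $d=\lfloor\log_2K\rfloor$, list $\{0,1\}^d$ as $v_1,\dots,v_{2^d}$, and let $\mathcal F$ be the set of probability vectors $f=(f(k))$ on this cube. With probability $1-p$ an observation is blank. Otherwise a vertex is drawn from $f$, and its restriction to an independent uniform subset $S\subset\{1,\dots,d\}$ is observed, together with $S$. Put

$$\delta=\frac1{4C},\quad\Gamma=\frac2\delta,\quad Tf=\sum_k\Gamma^kf(k),\quad F_k=\{f:f(j)=0\text{ for }j>k\}.$$

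The requirements are $(F_k,\delta\Gamma^k,1/16)$.

*Verification of S($n$).* Fix $c$ and a family as in (3). We combine two tests on independent subsamples.

For the first test, let $c(S,k)$ be the $c$-probability of agreeing with $v_k$ on $S$, and put $w_k=E_S[c(S,k)c(S^c,k)]$. Then $\sum_kw_k=1$. By Markov's inequality, $c(S,k)c(S^c,k)\le2w_k$ with probability at least $\frac12$. By the symmetry of $S$ and $S^c$, $c(S,k)\le\sqrt{2w_k}$ with probability at least $\frac14$. Let $\mathcal E_k$ be the event that an observation is not blank, has such an $S$, and agrees with $v_k$. Then

$$P_f(\mathcal E_k)\ge pf(k)/4,\qquad P_c(\mathcal E_k)\le p\sqrt{2w_k}.$$

Consider a member $f$ of the family attached to the $k$th requirement. If $f(k)<\delta/2$, its interval contains 0. There is at most one such member, and we give it the test that always accepts. For any other member, accept if $\mathcal E_k$ occurs at least twice in $\lceil a/p\rceil$ observations. For large $a=a(\delta)$, this has $P_f$-probability at least $31/32$, while its $P_c$-probability is at most $(a+1)^2w_k$. By disjointness, at most $1/\delta$ members are attached to each $k$. So the $P_c$-probabilities of acceptance sum to at most $H=1+(a+1)^2/\delta$.

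For the second test, take two members $f$ and $g$ attached to indices $k\ge l$. Then

$$\delta\Gamma^k<|Tf-Tg|\le\Gamma^k|f(k)-g(k)|+\Gamma^{k-1},$$

so $\|f-g\|_\infty>\delta/2$. Hence all members except at most one satisfy $\|f-c\|_\infty>\delta/4$.

Let $\xi_k$ be zero on a blank, and otherwise $-1$ raised to the number of observed disagreements with $v_k$. Then $E_f\xi_k=pf(k)$ and $E_f\xi_k^2=p$. Use $\lceil a'/p\rceil$ new observations, with $a'=a'(\delta)$ large. By Chebyshev's inequality, each member with $\|f-c\|_\infty>\delta/4$ can be tested against $c$ with both errors at most $1/(32H)$.

For these members, accept when both tests accept. The $P_f$-probability is at least $15/16$, and the $P_c$-probabilities sum to at most $1/32$. The remaining member, if any, has $\beta_n\le15/16$. So (3) holds if $B_0=a+a'+2\le n$ and $p=B_0/n$.

*Lower bound.* The intervals $[\Gamma^k\pm\Gamma^k/4]$ are disjoint. An estimator meeting the enlarged requirements therefore identifies $v_k$ with probability at least $15/16$ when $f$ is the point mass at $v_k$.

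Suppose its sample size $m$ satisfies $2mp\le\log_2d$. With probability at least $\frac12$, at most $\log_2d$ observations are not blank. In that case some coordinate is never seen with probability at least $1-(1-1/d)^d\ge1-1/e$. For a uniformly chosen vertex, the error probability is thus at least $(1-1/e)/4>1/16$, a contradiction. Hence $m>n\log_2d/(2B_0)$. Since $\log_2d\ge\log\log K$, we may take $B=2B_0$. $\square$

*Proof of Theorem 3.* Fix $(F,r,\alpha)\in\mathcal R$. For finitely many $k$ with $4^k\ge r$ and $d_k<\infty$, choose $g_k\in G_k$ with $Tg_k=3\cdot4^k$. Each $g_k$ has a requirement whose interval lies in $[2\cdot4^k,4^{k+1}]$. These intervals are disjoint from each other and from the interval $[-r,r]$ of $0\in F$. Inequality (3) with $c=0$ gives

$$1-\alpha+\sum_k\Phi(-\sqrt n\,\|g_k\|)\le1,$$

and (4) follows.

Now assume (4), and consider only those $k$ with $G_k\ne\varnothing$. For these, $d_k\ge z_{1/16}>1$. If $d_k<\infty$, the convex set $\{(Ag,Tg):g\in G_k\}$ contains the origin and misses the open convex set

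$$\{(y,x):\|y\|<d_k/\sqrt n,\ x>3\cdot4^k\}.$$

A separating functional must have a nonzero coefficient of $x$, so it can be written $x-\langle u_k,y\rangle$. Thus

$$Tg-\langle u_k,Ag\rangle\le3\cdot4^k-\|u_k\|d_k/\sqrt n\qquad\text{for all }g\in G_k .$$

Taking $g=0$ and then using symmetry, $\hat T_k=\langle u_k,Y\rangle$ has standard deviation at most $3\cdot4^k/d_k$ and absolute bias at most $3\cdot4^k$ on $G_k$. If $d_k=\infty$, the same holds for $\hat T_k=0$. On $G_k$, the interval $I_k=[\hat T_k\pm9\cdot4^k]$ therefore misses $Tf$ with probability at most

$$2\Phi(-2d_k)\le2e^{-3d_k^2/2}\Phi(-d_k)\le\Phi(-d_k).$$

The sets $H_j=\bigcap_{k\ge j}I_k$ are compact and nested. Let $T^*$ be the smallest point common to all nonempty $H_j$, or zero if all are empty. Given $(F,r,\alpha)$, let $j$ be least with $4^j\ge r$. For $f\in F$, (4) shows that $Tf\in H_j$ with probability at least $1-\alpha$. In that case $T^*\in I_j$, so $|T^*-Tf|\le18\cdot4^j<72r$. $\square$

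*Proof of Corollary 3.* If an interval covers $Tf$ and has length at most $\ell$, its centre is within $\ell$ of $Tf$. So the centre meets $\mathcal R'$, and Theorem 1(i) applies.

Conversely, compute $CI^\circ$ from a subsample of size $n$, and take the smallest interval centred at $T^*$ that contains it. Coverage is preserved. When $CI^\circ$ covers $Tf$, the new length is at most $2|T^*-Tf|+2\,\mathrm{length}(CI^\circ)$. Hence the length exceeds $502\ell$ with probability at most $\gamma+\alpha+4\alpha^2\le3\alpha$. $\square$
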